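# Bayesian inference with rational approximations of fractional SPDEs in the plane: a sharp threshold for the order and the cost of a fixed smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the plane, the stochastic partial differential equation (SPDE) approach approximates a Whittle–Matérn field of integer smoothness $\nu$ by a Gaussian Markov random field. The covariance-based rational approximation of order $m$ uses a sum of $m+1$ such fields and allows $\nu$ to be estimated. Existing error bounds hold for given parameters and do not say what either method concludes from data. We study the posteriors for $N$ observations with Gaussian noise at uniformly random locations in a convex polygon of unit area. The true field $u_0$ has non-integer smoothness $\nu_0<2$ and the priors are of the usual types. The Galerkin discretization has no mass lumping, and its number of nodes lies polynomially between $N^{1/(\nu_0+1)}$ and $N$.

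For best uniform rational approximants on $[0,1]$, and a prior for $\nu$ on $(0,1)$ or $(0,2)$ that covers $\nu_0$, we find a sharp threshold. The posterior of $\nu$ is consistent if $m/(\log N)^2$ stays above $\{\nu_0\}\nu_0^2/(4\pi^2(\nu_0+1)^4)$ by a fixed margin, and inconsistent if it stays below by a fixed margin. If $m=o((\log N)^2)$, in particular if $m$ is fixed, it concentrates at the integers. If instead $\nu$ is fixed above $\nu_0$, the range tends to zero at an explicit rate and the variance parameter is asymptotic to $(1+1/\nu_0)\|u_0\|^2/\log N$. For integer $\nu>\nu_0$, predictive distributions across gaps of fixed size collapse to the point zero.

## 1 Introduction

Exact inference for a Gaussian random field is expensive when the number $N$ of observations is large, and the SPDE approach of Lindgren et al. (2011) is a standard remedy. In the plane, it starts from the fact that a Matérn field with smoothness $\nu>0$ solves

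$$(\kappa^2-\Delta)^{(\nu+1)/2}(\tau u)=\mathcal W, \tag{1}$$

where $\mathcal W$ is Gaussian white noise. Results are usually reported through the variance and the practical range,

$$\sigma^2=\frac{1}{4\pi\nu\tau^2\kappa^{2\nu}},\qquad \rho=\frac{\sqrt{8\nu}}{\kappa}. \tag{2}$$

For integer $\nu$, a finite element method (FEM) leads to a Gaussian Markov random field (GMRF), and $\nu=1$ is the customary choice.

Bolin and Kirchner (2020) reached general $\nu$ through rational approximations. Bolin, Simas and Xiong (2024) applied a rational approximation of order $m$ to the covariance operator and obtained a sum of $m+1$ independent GMRFs. This allows $\nu$ to be given a prior and estimated with standard software. They also bounded the covariance error, and later work has treated mass lumping (Almeida-Sousa et al., 2026) and other approximants (Jakobsson et al., 2026).

These bounds concern given parameter values, and they leave two statistical questions open. First, how large must $m$ be for the posterior to find the true smoothness? Second, what is lost by keeping the integer model? In the precipitation study of Bolin et al. (2024), the integer model gave a shorter range, a smaller variance, a larger nugget and worse predictions across gaps than the fractional model.

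Infill theory for correctly specified models does not answer these questions. It shows that the range cannot be estimated consistently in the plane (Zhang, 2004; Tang et al., 2021), whereas the smoothness can be estimated efficiently from the exact likelihood (Castruccio, 2026; Simas and Wallin, 2026). Sanz-Alonso and Yang (2022) proved posterior contraction for FEM priors with given hyperparameters.

Closer to our setting are results for a misspecified smoothness. Szabó et al. (2013) located the estimated amplitude in the white noise model. Karvonen and Bachoc (arXiv:2110.02810) did so for noise-free data with the range held fixed, and Rivera (2026) examined the compensating role of the nugget. Fang and Bhadra (arXiv:2312.07502) showed that, at a fixed variance, a suitably shrinking range restores the optimal contraction rate. We are not aware of earlier results on the posterior of $\nu$ under a rational approximation, or on where the range and variance go when both are free and $\nu$ is wrong.

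The goal of this work is to answer both questions for the discretized models, under Assumptions 1–3 below. These require a convex polygon, a uniform random design, Gaussian noise, a true smoothness $\nu_0<2$, and a mesh that resolves the signal but has fewer nodes than there are observations. For the best uniform approximant and non-integer $\nu_0$, Theorem 1 gives the exact order at which inference on $\nu$ becomes consistent. It also shows that for any fixed order the integer restriction returns in the limit. Theorem 2 gives the limits of the range and variance when $\nu$ is fixed at a wrong value.

Section 2 outlines the argument. Section 3 states the assumptions and reduces the likelihood to a deterministic sum. Section 4 treats the rational approximation and Section 5 the models with fixed smoothness. Section 6 relates the results to the precipitation study, and Section 7 discusses their scope. The proofs are in the appendices.

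## 2 Overview of the argument

In the eigenbasis of the discrete Laplacian, each model has independent coefficients with variances $f_\theta(\mu_j)$, where $\mu_j$ are the eigenvalues. The data reveal each coefficient with an error of variance of order $1/N$. The signal therefore dominates the noise for eigenvalues up to a level $\Lambda\asymp N^{1/(\nu_0+1)}$.

The leading term of the log-likelihood imposes two requirements. Near $\Lambda$, the function $f_\theta$ should resemble the true power law. In addition, $f_\theta(0)/f_\theta(\Lambda)$ must be at least of order $\Lambda^{\nu_0}$, since the model cannot otherwise account for the large-scale variation of the data.

A rational approximant follows the fractional power law only on a window of eigenvalues, beyond which $f_\theta$ decays with an integer exponent. Increasing $\kappa$ moves the window towards $\Lambda$, but lowers $f_\theta(0)/f_\theta(\Lambda)$. The threshold in Theorem 1 is the smallest order at which both requirements can be met.

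Below the threshold, values of $\nu$ near the truth produce a single integer power at $\Lambda$. Values just below an integer produce a mixture of two integer powers with an adjustable crossover, and this mixture fits strictly better.

When $\nu$ is fixed, the leading term determines $\tau$ but not $\kappa$. The range is then selected by much smaller terms, which we obtain from the derivative of the likelihood.

## 3 Whittle–Matérn fields and FEM approximation

Let $\mathcal D\subset\mathbb R^2$ be a convex polygon of unit area, with $L_2$ inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $(\lambda_j,\phi_j)$ be the Neumann eigenpairs of $-\Delta$. We write $\alpha=\nu+1$, $k=\lfloor\alpha\rfloor$ and $a=\{\alpha\}=\alpha-k$. A subscript $0$ marks true values.

### 3.1 Model assumptions

**Assumption 1.** The data are $y_i=u_0(\boldsymbol s_i)+\epsilon_i$, $i=1,\dots,N$. The $\boldsymbol s_i$ are uniform on $\mathcal D$, the $\epsilon_i$ are $N(0,\sigma_{\epsilon,0}^2)$ with $\sigma_{\epsilon,0}>0$, and all are independent. The function $u_0\in L_2(\mathcal D)$ is fixed and satisfies, for some $\nu_0\in(0,2)$ and $\tau_0>0$,

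$$\sum_{\lambda_j>\lambda}(u_0,\phi_j)^2\sim\frac{\lambda^{-\nu_0}}{4\pi\nu_0\tau_0^2},\qquad\lambda\to\infty. \tag{3}$$

**Remark 1.** Almost every realization of the Neumann solution of (1) with parameters $(\tau_0,\kappa_0,\nu_0)$ satisfies (3). This follows from Weyl's law $\lambda_j\sim4\pi j$, the strong law of large numbers and summation by parts. No other property of the true field is used in the theorems.

The level at which signal and noise are equal is

$$\Lambda=\bigl(N\tau_0^{-2}\sigma_{\epsilon,0}^{-2}\bigr)^{1/\alpha_0}. \tag{4}$$

### 3.2 Finite element approximation

**Assumption 2.** The space $V_h$ consists of the continuous piecewise linear functions on a triangulation of width $h$ from a quasi-uniform, shape-regular family. For some $\xi>0$, its dimension $n$ satisfies $N^{1/\alpha_0+\xi}\le n\le N^{1-\xi}$.

Let $0=\mu_1<\mu_2\le\dots\le\mu_n$ be the eigenvalues of the Galerkin operator $-\Delta_h$, with orthonormal eigenfunctions $e_j$. Both models below take $y_i=u_h(\boldsymbol s_i)+\epsilon_i$ with $\epsilon_i\sim N(0,\sigma_\epsilon^2)$, and give $u_h$ independent coefficients $(u_h,e_j)\sim N(0,f_\theta(\mu_j))$.

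The *fixed-smoothness model* has a given $\nu>0$ and

$$f_\theta(\mu)=\tau^{-2}(\kappa^2+\mu)^{-\alpha}. \tag{5}$$

For integer $\nu$, this is the standard SPDE model. The *rational model* treats $\nu$ as unknown and has

$$f_\theta(\mu)=\tau^{-2}\kappa^{-2\alpha}x^k\,r_{m,a}(x),\qquad x=\frac{\kappa^2}{\kappa^2+\mu}. \tag{6}$$

Here $r_{m,a}$ is the best uniform approximation of $x^a$ on $[0,1]$ by a rational function of type $(m,m)$, with $m=m_N\ge1$. This is the method of Bolin et al. (2024) with their rescaling by $\kappa^2$ and the interval $[0,1]$, before mass lumping.

**Assumption 3.** The parameters $\sigma$, $\rho$, $\sigma_\epsilon$ and, in the rational model, $\nu$ are independent under a prior $\Pi$ that does not depend on $N$. The density of $\sigma_\epsilon$ is continuous and positive. The variables $\log\sigma$ and $\log\rho$ have bounded densities that are, for some $K$, at least

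$$e^{-K(1+\sigma+\log^2\sigma)}\quad\text{and}\quad e^{-K(1+\rho^{-1}+\log^2\rho)},$$

respectively. In the rational model, $\nu$ has a density on $(0,\bar\nu)$ that is at least $K^{-1}(\nu(\bar\nu-\nu))^K$, where $\bar\nu\in\{1,2\}$ and $\nu_0<\bar\nu$.

This covers the log-normal and beta priors of Bolin et al. (2024) and the penalized complexity priors of Fuglstad et al. (2019). We write $Z\xrightarrow{\Pi}z$ if $\Pi(|Z-z|>\varepsilon\mid\boldsymbol y)\to0$ in probability for every $\varepsilon>0$.

Let $P_h$ be the orthogonal projection onto $V_h$, and put $u_j=(u_0,e_j)$. The discretization preserves the spectral information in (3).

**Proposition 1.** *Let Assumptions 1 and 2 hold. There is a constant $K$ such that, for all $j\le n$ and $\lambda>0$,*

$$\frac{j-1}{K}\le\mu_j\le K(j-1),\qquad\sum_{\mu_j>\lambda}u_j^2\le K\lambda^{-\nu_0},\qquad\|u_0-P_hu_0\|^2\le Kn^{-\nu_0}.$$

*If $\lambda\to\infty$ and $\lambda/n\to0$, then $\#\{j:\mu_j\le\lambda\}\sim\lambda/(4\pi)$ and $\sum_{\mu_j>\lambda}u_j^2\sim\lambda^{-\nu_0}/(4\pi\nu_0\tau_0^2)$.*

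### 3.3 The likelihood

Put $g_j=Nf_\theta(\mu_j)/\sigma_{\epsilon,0}^2$ and $U_j=\sqrt N u_j/\sigma_{\epsilon,0}$, and define

$$\mathcal R(\theta)=\sum_{j=1}^n\Bigl\{\log(1+g_j)-\frac{g_j}{1+g_j}+\frac{U_j^2}{1+g_j}\Bigr\}. \tag{7}$$

This sum is deterministic and does not involve $\sigma_\epsilon$. The posterior concentrates where it is nearly minimal.

**Proposition 2.** *Let Assumptions 1–3 hold, in either model, and let $\delta=N^{-\xi'}$ with $\xi'>0$ sufficiently small. Let $\Theta_N'$ and $\Theta_N''$ be deterministic sets of values of $(\sigma,\rho,\nu)$ such that $-\log\Pi(\Theta_N')=o(\Lambda)$ and*

$$\limsup_N\ \sup_{\Theta_N'}\mathcal R/\Lambda<\liminf_N\ \inf_{\Theta_N''}\mathcal R/\Lambda .$$

*Then $\Pi(\Theta_N''\mid\boldsymbol y)$ and $\Pi(|\sigma_\epsilon^2/\sigma_{\epsilon,0}^2-1|>\delta\mid\boldsymbol y)$ tend to zero in probability.*

Locating hyperparameters through a deterministic criterion is an idea used by Szabó et al. (2013) and Rousseau and Szabó (2017). Here the criterion must be accurate to a factor $1+o(1)$, uniformly over a non-compact parameter space. Propositions 1 and 2 are proved in Appendix B.

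## 4 Rational approximation

Let $E_m(a)$ be the error of $r_{m,a}$ on $[0,1]$, so that $E_m(a)\le1/2$ and $E_m(1)=0$. We use two published results for $0<a<1$.

- The function $r_{m,a}$ has $m$ negative zeros and $m$ negative poles, which interlace with a zero closest to the origin. Its error equioscillates at $2m+2$ points, and $r_{m,a}(0)=E_m(a)$ (Saff and Stahl, 1995; see also Harizanov et al., 2018, Lemma 2.1).
- For fixed $a$, one has $E_m(a)e^{2\pi\sqrt{am}}\to4^{1+a}\sin\pi a$ as $m\to\infty$ (Stahl, 2003, Theorem 1).

Since $a$ is a parameter of the model, we also need bounds that are uniform in $a$. They are proved in Appendix C.

**Proposition 3.** *Let $0<a<1$, $m\ge1$, $r=r_{m,a}$ and $E=E_m(a)$. For $0\le x\le1$, one has $0\le xr'(x)\le r(x)$ and*

$$\max\Bigl\{E+(1-2E)x,\ \frac{x^a+E}{3}\Bigr\}\le r(x)\le x^a+E. \tag{8}$$

*Moreover, $|E_m(a)-E_m(a')|\le|a-a'|/\min(a,a')$ for $0<a'\le1$, and*

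$$E_m(a)\ge\tfrac12\sin(\pi a)\,e^{-2\pi\sqrt{a(m+1/2)}}. \tag{9}$$

Let $\underline\gamma$ and $\overline\gamma$ be the lower and upper limits of $m_N/(\log N)^2$, and define

$$\gamma(\nu)=\frac{\{\nu\}\,\nu_0^2}{4\pi^2(\nu+1)^2(\nu_0+1)^2},\qquad\gamma_1=\gamma(\nu_0),\qquad\gamma_2=\frac{\{\nu_0\}}{4\pi^2(\nu_0+1)^2}. \tag{10}$$

**Theorem 1.** *Consider the rational model (6) under Assumptions 1–3, with $\nu_0\ne1$.*

*(a) If $\underline\gamma>\gamma_1$, then $\nu\xrightarrow{\Pi}\nu_0$.*

*(b) If $\overline\gamma<\gamma_1$, then $\Pi(\nu\in I\mid\boldsymbol y)\to0$ in probability for every compact $I\subset(0,\bar\nu)$ with $\inf_{\nu\in I}\gamma(\nu)>\overline\gamma$. In particular, a fixed neighborhood of $\nu_0$ has vanishing posterior mass. If $m_N=o((\log N)^2)$, then*

$$\operatorname{dist}(\nu,\mathbb Z)\xrightarrow{\Pi}0 .$$

*(c) If $\gamma_1<\underline\gamma\le\overline\gamma<\gamma_2$, then $\sigma\xrightarrow{\Pi}0$, and $N^\zeta\rho\xrightarrow{\Pi}0$ for every $\zeta<(1-\sqrt{\overline\gamma/\gamma_2})/(2\alpha_0)$.*

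The proof is given in Appendix D.

**Remark 2.** The order $\gamma_2(\log N)^2$ is the one at which the approximant becomes accurate up to the eigenvalue $\Lambda$ when the range is held fixed. The threshold for consistency is smaller by the factor $(\nu_0/(\nu_0+1))^2$. Part (c) shows why: between the two orders, the posterior recovers the smoothness by giving up the range.

## 5 Models with fixed smoothness

For $\nu>\nu_0-1$, define

$$b_*=\Bigl(\frac{\nu_0\sin(\pi/\alpha)}{\nu\sin(\pi\nu_0/\alpha)}\Bigr)^{\alpha/\alpha_0},\qquad \rho_N=\sqrt{8\nu}\,\Bigl(\frac{4\pi\nu\tau_0^2\|u_0\|^2}{\nu_0\,b_*\,\Lambda^{\nu-\nu_0}\log\Lambda}\Bigr)^{1/(2\nu)}. \tag{11}$$

**Theorem 2.** *Consider the model (5) under Assumptions 1–3, with a fixed $\nu>\max(0,\nu_0-1)$.*

*(a) If $\nu<\nu_0$, then $1/\rho\xrightarrow{\Pi}0$.*

*(b) If $\nu>\nu_0$, then*

$$\sigma^2\log N\xrightarrow{\Pi}\Bigl(1+\frac1{\nu_0}\Bigr)\|u_0\|^2,\qquad \rho/\rho_N\xrightarrow{\Pi}1 .$$

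*(c) If $\nu>\nu_0$ and $\nu_0<1$, then $(N/\Lambda)(\sigma_\epsilon^2/\sigma_{\epsilon,0}^2-1)\xrightarrow{\Pi}d_*$ for a constant $d_*>0$ given in Appendix E.*

**Remark 3.** In part (b), the limit for the variance depends neither on the fitted smoothness nor on the noise level. The power of $N$ in $\rho_N$ is the one that Fang and Bhadra found to be optimal for a fixed variance. With a free variance, the posterior selects that power and also sends the variance to zero, although $\|u_0\|>0$. The bias in (c) is of larger order than $N^{-1/2}$.

The collapse of the range destroys prediction across gaps. For $\boldsymbol s\in\mathcal D$, take the law of $u_h(\boldsymbol s)$ given the parameters and the observations farther than $D_N$ from $\boldsymbol s$. Let $P_{\boldsymbol s}$ be its average over the posterior of the parameters given all the data. This is a leave-group-out predictive distribution in which the parameters are not refitted.

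**Corollary 1.** *In Theorem 2(b), let $\nu$ be an integer and let $D_N\ge N^{-\zeta}$ for some $\zeta<(\nu-\nu_0)/(2\nu\alpha_0)$. Then, for every $\varepsilon>0$,*

$$\int_{\mathcal D}P_{\boldsymbol s}\bigl(\mathbb R\setminus[-\varepsilon,\varepsilon]\bigr)\,d\boldsymbol s\to0\quad\text{in probability.}$$

*Suppose also that $u_0\ne0$ almost everywhere, and fix a level below one. Then the area on which the equal-tailed interval of $P_{\boldsymbol s}$ covers $u_0(\boldsymbol s)$ tends to zero in probability.*

Theorem 2 and Corollary 1 are proved in Appendix E.

## 6 Application

In the precipitation study of Bolin et al. (2024), the fractional model had its posterior mode at $\nu\approx0.52$, and the integer model had $\nu=1$. For $\nu_0=1/2$ and $\nu=1$, Theorem 2 gives

$$\rho\asymp N^{-1/6}(\log N)^{-1/2},\qquad\sigma^2\sim\frac{3\|u_0\|^2}{\log N},\qquad\sigma_\epsilon^2-\sigma_{\epsilon,0}^2\asymp N^{-1/3}.$$

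The range and the variance are thus too small and the nugget is too large. These are the three differences reported there, and Corollary 1 is in line with the reported loss in leave-group-out prediction. The comparison is qualitative, since that study used non-uniform stations, mass lumping and more nodes than observations.

For $\nu_0=1/2$, the constants in Theorem 1 are $\gamma_1=1/(162\pi^2)$ and $\gamma_2=1/(18\pi^2)$. With $N=7352$ stations, the corresponding orders are about $0.05$ and $0.45$. These are leading-order values only, but both lie well below the default $m=2$. They suggest that the failure at a fixed order requires very large samples.

## 7 Discussion

Within Assumptions 1–3, the covariance-based rational approximation recovers a fractional smoothness with a number of Markov components of order $(\log N)^2$, with a small and explicit constant. No fixed number suffices. An integer model that is smoother than the truth misestimates the range and the variance by unbounded factors.

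Several cases are not covered. We have not treated $m\sim\gamma_1(\log N)^2$, and we do not claim that $\gamma_2$ is the exact order at which the collapse of the range stops. The results concern the exact posterior of the discretized model in the plane. Mass lumping, non-uniform designs and meshes finer than the data require further work.

The constant $\gamma_1$ belongs to the best uniform approximant on $[0,1]$. Proposition 2 uses only the bound (12) below, so it can also be used to compare other approximants. Those that control the relative error are natural candidates for a lower threshold.

## Appendix A. Additional notation

The letter $K$ denotes positive constants that do not depend on $N$, $m$ or the unknown parameters. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants. By rescaling the data, we assume $\sigma_{\epsilon,0}=1$, so that $N=\tau_0^2\Lambda^{1+\nu_0}$. We write

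$$\eta=\sigma_\epsilon^2,\qquad t_j=\mu_j/\Lambda,\qquad\mathcal K=\sum_j\frac{U_j^2}{1+g_j},\qquad\mathcal N=\sum_j\frac{g_j}{1+g_j}.$$

Proposition 3 shows that in both models there is a constant $K_0$ such that

$$\Bigl(\frac{\kappa^2+\mu}{\kappa^2+\mu'}\Bigr)^{K_0}\le\frac{f_\theta(\mu')}{f_\theta(\mu)}\le\frac{\kappa^2+\mu}{\kappa^2+\mu'},\qquad0\le\mu\le\mu'. \tag{12}$$

By Proposition 1, weakly on compact subintervals of $(0,\infty)$,

$$\frac1\Lambda\sum_j\delta_{t_j}\to\frac{dt}{4\pi},\qquad\frac1\Lambda\sum_jU_j^2\delta_{t_j}\to\frac{t^{-\alpha_0}dt}{4\pi}, \tag{13}$$

where $\delta_t$ is a unit mass at $t$. The same proposition and summation over dyadic blocks give, for $t>0$ and fixed $p>\nu_0$,

$$\sum_jU_j^2\asymp N,\qquad\sum_{t_j>t}U_j^2\lesssim\Lambda t^{-\nu_0},\qquad\sum_{t_j\le t}t_j^pU_j^2\lesssim\Lambda t^{p-\nu_0}. \tag{14}$$

## Appendix B. Proofs of Propositions 1 and 2

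*Proof of Proposition 1.* Let $T=(I-\Delta)^{-1}$ and $T_h=(I-\Delta_h)^{-1}P_h$. On a convex polygon, the Aubin–Nitsche estimate gives $\|T-T_h\|\le Kh^2$ in the operator norm on $L_2$ (Ciarlet, 2002). Hence $|(1+\lambda_j)^{-1}-(1+\mu_j)^{-1}|\le Kh^2$. The statements on eigenvalues follow from this, Weyl's law, $\lambda_j\le\mu_j\le Kh^{-2}$ and $n\asymp h^{-2}$.

For the coefficients we use a projector argument of Davis–Kahan type. Let $Q(\lambda)$ and $Q_h(\lambda)$ project onto the continuous and discrete eigenfunctions with eigenvalue at most $\lambda$. Put $\varrho(\lambda)=\|u_0-Q(\lambda)u_0\|$ and $\varrho_h(\lambda)=\|u_0-Q_h(\lambda)u_0\|$.

For $\lambda\ge1$ and $0<\varepsilon\le1/2$, let $\lambda'=(1-\varepsilon)\lambda$ and $Y=(I-Q_h(\lambda))Q(\lambda')$. Then

$$YT-T_hY=(I-Q_h(\lambda))(T-T_h)Q(\lambda'),\qquad\|T_hY\|\le\frac{\|Y\|}{1+\lambda}\le\frac{1+\lambda'}{1+\lambda}\|YT\|.$$

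It follows that $\|YT\|\le Kh^2/\varepsilon$. Since $\nu_0<2$, (3) gives $\|T^{-1}Q(\lambda')u_0\|\le K\lambda^{1-\nu_0/2}$. Therefore

$$\varrho_h(\lambda)\le\varrho(\lambda')+K\varepsilon^{-1}h^2\lambda^{1-\nu_0/2}.$$

Thus $\varrho_h(\lambda)^2\lesssim\lambda^{-\nu_0}$ for $\lambda\lesssim h^{-2}$. This proves the two upper bounds, because $\varrho_h(\lambda)^2=\sum_{\mu_j>\lambda}u_j^2+\|u_0-P_hu_0\|^2$.

With this bound available, the roles of $T$ and $T_h$ can be exchanged, which gives $\varrho(\lambda)\le\varrho_h(\lambda')+K\varepsilon^{-1}h^2\lambda^{1-\nu_0/2}$. Let $h^2\lambda\to0$ and then $\varepsilon\to0$ to obtain the asymptotic formula. ∎

*Proof of Proposition 2.* Let $\boldsymbol\Phi$ be the $N\times n$ matrix with entries $e_j(\boldsymbol s_i)/\sqrt N$. Put

$$\boldsymbol\Gamma=\boldsymbol\Phi^\top\boldsymbol\Phi,\qquad\boldsymbol G=\operatorname{diag}(g_j),\qquad W=\boldsymbol\Phi^\top(\boldsymbol y-\boldsymbol\Phi U),\qquad\hat\eta=|\boldsymbol y-\boldsymbol\Phi U|^2/N.$$

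**Step 1: a good event.** We show that the following bounds hold with probability tending to one. First,

$$\|\boldsymbol\Gamma-\boldsymbol I\|\le\delta,\qquad|\hat\eta-1|\le N^{-1/2}\log N+\delta\Lambda/N. \tag{15}$$

Second, for all non-increasing $w\in[0,1]^n$ and all non-decreasing $w'\in[0,1]^n$,

$$\Bigl|\sum_jw_j(W_j^2-1)\Bigr|\lesssim\delta\Bigl(\sum_jw_j+\Lambda\Bigr),\qquad\Bigl|\sum_jw_j'U_jW_j\Bigr|\lesssim\delta\Bigl(\sum_jw_j'U_j^2+\Lambda\Bigr). \tag{16}$$

The inverse inequality gives $\sup_{\boldsymbol s}\sum_je_j(\boldsymbol s)^2\le Kn$. By the matrix Chernoff inequality (Tropp, 2012), the first bound in (15) fails with probability at most $2n\exp(-\delta^2N/(Kn))$, which tends to zero.

Next, $\boldsymbol y-\boldsymbol\Phi U=\boldsymbol\epsilon+\boldsymbol v$ with $v_i=(u_0-P_hu_0)(\boldsymbol s_i)$, and $\mathbb E|\boldsymbol v|^2\lesssim Nn^{-\nu_0}\lesssim\Lambda N^{-\xi\nu_0}$. So $|\boldsymbol v|^2\le\delta^4\Lambda$ with probability tending to one. The second bound in (15) follows, since $\boldsymbol v$ is independent of $\boldsymbol\epsilon$.

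Monotone vectors in $[0,1]^n$ are convex combinations of indicators of initial or final segments. It therefore suffices to prove (16) for such indicators. Given the locations, $W^0=\boldsymbol\Phi^\top\boldsymbol\epsilon$ is $N(0,\boldsymbol\Gamma)$. Gaussian and chi-square tail bounds, with a union bound over $J\le n$, give

$$\Bigl|\sum_{j\le J}\bigl((W_j^0)^2-\Gamma_{jj}\bigr)\Bigr|\lesssim\sqrt{J\log N}+\log N,\qquad\Bigl|\sum_{j\ge J}U_jW_j^0\Bigr|^2\lesssim\log N\sum_{j\ge J}U_j^2 .$$

For small $\xi'$ we have $\sqrt{S\log N}\le\delta(S+\Lambda)$ for all $S\ge0$. This proves (16) for $W^0$. The Cauchy–Schwarz inequality transfers it to $W$, since $|W-W^0|^2\le2\delta^4\Lambda$.

All later arguments take place on this event, which does not depend on the parameters.

**Step 2: diagonal bounds.** Let $\psi(t)=\log t+1/t-1\ge0$. The data have covariance $\eta\boldsymbol I+\boldsymbol\Phi\boldsymbol G\boldsymbol\Phi^\top$ under the model. Hence the likelihood is proportional to $e^{-F/2}$, where

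$$\begin{aligned}F={}&N\psi(\eta/\hat\eta)+\log\det\bigl(\boldsymbol I+\eta^{-1}\boldsymbol G^{1/2}\boldsymbol\Gamma\boldsymbol G^{1/2}\bigr)\\&+\min_{X\in\mathbb R^n}\bigl\{\eta^{-1}(U-X)^\top\boldsymbol\Gamma(U-X)+2\eta^{-1}W^\top(U-X)+X^\top\boldsymbol G^{-1}X\bigr\}.\end{aligned}\tag{17}$$

Suppose first that $|\eta-1|>\delta$. The minimum is at least $-W^\top\boldsymbol\Gamma^{-1}W/\eta\ge-Kn/\eta$, while $\psi(\eta/\hat\eta)\gtrsim\delta^2(1+1/\eta)$. Since $N\delta^2/n\to\infty$, we get $F\gtrsim N\delta^2$, and so $F/\Lambda\to\infty$ uniformly in this region.

Now let $|\eta-1|\le\delta$. Then $\eta^{-1}\boldsymbol\Gamma$ lies between the matrices $c\boldsymbol I$ with $c=1\pm3\delta$. The last two terms of (17) are monotone in this matrix. When it equals $c\boldsymbol I$, their sum is

$$\sum_j\Bigl\{\log(1+cg_j)+\frac{cU_j^2+2U_jW_j/\eta-g_jW_j^2/\eta^2}{1+cg_j}\Bigr\}.$$

The sequence $g_j$ is non-increasing, so (16) yields

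$$|F-N\psi(\eta/\hat\eta)-\mathcal R|\lesssim\delta(\mathcal N+\mathcal K+\Lambda). \tag{18}$$

**Step 3: absorbing the error.** We have $\mathcal K\le\mathcal R$, and we claim that $\mathcal N\lesssim\mathcal R\log N$. If $g_1\le2^{K_0}$, then $\mathcal K\gtrsim N\ge\mathcal N$. Otherwise, let $J\ge1$ be the number of $j$ with $g_j\ge1$, so that $\mathcal R\ge(\log2-1/2)J$. If $J<n$, then (12) forces $\mu_{J+1}>\kappa^2$. For $j>J$ it then gives $g_j\le2\mu_{J+1}/\mu_j\lesssim J/j$. Thus $\mathcal N\lesssim J\log N$, which proves the claim.

Consequently, uniformly for $|\eta-1|\le\delta$,

$$F=N\psi(\eta/\hat\eta)+(1+o(1))\mathcal R+o(\Lambda).$$

Bound the normalizing constant of the posterior from below by integrating over $\Theta_N'\times\{|\eta-\hat\eta|\le N^{-1/2}\}$. This set has prior mass $e^{-o(\Lambda)}$, and $N\psi(\eta/\hat\eta)$ is bounded on it. Both posterior probabilities in the statement are then at most $e^{-\Lambda/K}$. ∎

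## Appendix C. Proof of Proposition 3

The interlacing property and $r(0)=E$ give

$$r(z)=E+\sum_{i=1}^m\frac{c_iz}{z+p_i},\qquad c_i,p_i>0.$$

Thus $r$ is increasing and concave on $[0,\infty)$, satisfies $0\le xr'\le r$, and maps the upper half-plane into itself. Concavity and $r(1)\ge1-E$ give the first lower bound in (8). The second follows from $r\ge\max(E,x^a-E)$, and the upper bound is the definition of $E$. The Lipschitz bound follows from $|\partial_ax^a|\le1/a$ on $[0,1]$.

For (9) we follow the method of Newman (1964), which Ganelius (1979) extended to general powers, and keep track of the dependence on $a$. On $\mathbb C\setminus(-\infty,0]$, define

$$B(z)=\frac{z^a-r(z)}{z^a+r(z)}.$$

The denominator does not vanish. Indeed, its two terms are positive for $z>0$ and have imaginary parts of the same sign otherwise. The function $B$ extends continuously to each side of the cut. It equals $-1$ at the origin and at the poles of $r$, and $1$ at infinity.

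On the upper side of the cut, $B=(e^{i\pi a}-s)/(e^{i\pi a}+s)$ with $s=r(z)/|z|^a\in\mathbb R\cup\{\infty\}$. Hence $|B|\ge\varsigma:=\frac12\sin\pi a$ there, and $B$ lies on a circle that meets the real axis only at $\pm1$. The value $-1$ occurs only at the origin and at the $m$ poles.

These points divide the cut into $m$ bounded intervals and one unbounded interval. The argument of $B$ changes by at most $2\pi$ on each bounded interval and by at most $\pi$ on the unbounded one. By symmetry and the argument principle, $B$ has at most $2m+1$ zeros. Equioscillation provides $2m+1$ zeros $z_i\in(0,1)$, so these are all of them.

Divide $B$ by the factors $(\sqrt z-\sqrt{z_i})/(\sqrt z+\sqrt{z_i})$, which have modulus one on the cut. The minimum modulus principle gives, for $0<x\le1$,

$$\frac E{x^a}\ge|B(x)|\ge\varsigma\prod_{i=1}^{2m+1}\Bigl|\frac{\sqrt x-\sqrt{z_i}}{\sqrt x+\sqrt{z_i}}\Bigr|.$$

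We may assume $E<\varsigma$. Take logarithms and integrate against $dx/x$ over $[(E/\varsigma)^{1/a},1]$. Since

$$\int_0^\infty\log\Bigl|\frac{\sqrt x+\sqrt{z_i}}{\sqrt x-\sqrt{z_i}}\Bigr|\frac{dx}x=\pi^2,$$

we obtain $\log^2(\varsigma/E)/(2a)\le(2m+1)\pi^2$. This is (9). ∎

## Appendix D. Proof of Theorem 1

Let $g_0(t)=t^{-\alpha_0}$. For a positive continuous function $g$ on $(0,\infty)$, define

$$\Psi(g)=\frac1{4\pi}\int_0^\infty\Bigl\{\log(1+g)-\frac g{1+g}+\frac{g_0}{1+g}\Bigr\}dt. \tag{19}$$

The integrand is non-negative, and its derivative in $g$ is $(g-g_0)/(1+g)^2$. Thus $g_0$ is the unique minimizer, and $\Psi(g_0)<\infty$.

**Lemma 1.** *Let $\theta_N$ be a sequence of parameters in either model, and put $g_N(t)=Nf_{\theta_N}(\Lambda t)$.*

*(i) Suppose that $\mathcal R(\theta_N)=O(\Lambda)$. Then $g_N(1)\asymp1$ and $g_N(0)\gtrsim\Lambda^{\nu_0}$. Every subsequence has a further subsequence along which $g_N$ converges locally uniformly on $(0,\infty)$ to a positive function $g$, and $\liminf\mathcal R(\theta_N)/\Lambda\ge\Psi(g)$.*

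*(ii) Suppose that $g_N\to g$ locally uniformly and $1\lesssim\kappa^2\le\Lambda$. Suppose also that, for some $p>\nu_0$, one has $g_N(t)\gtrsim(\kappa^2/\Lambda+t)^{-p}$ on $[0,1]$ and $(\kappa^2/\Lambda)^p\Lambda^{\nu_0}\to0$. Then $\limsup\mathcal R(\theta_N)/\Lambda\le\Psi(g)$.*

*Proof.* (i) The bound on $g_N(0)$ follows from $\mathcal K\gtrsim N/(1+g_N(0))$. The terms with $t_j\le1$ give $\mathcal R\gtrsim\Lambda(\log(1+g_N(1))-1)$, so $g_N(1)$ is bounded.

If $g_N(1)\to0$ along a subsequence, then (12) gives $g_N\le1$ on $[\varepsilon,\infty)$ eventually, for each $\varepsilon>0$. By (13), $\liminf\mathcal K/\Lambda\gtrsim\varepsilon^{-\nu_0}$ for small $\varepsilon$, which is a contradiction.

By (12), $\log g_N$ is uniformly Lipschitz in $\log t$, so the Arzelà–Ascoli theorem provides the limit $g$. For the lower bound, keep only the terms of (7) with $t_j\in[1/M,M]$, apply (13), and let $M\to\infty$.

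(ii) By (13), it suffices to bound the terms with $t_j\notin[1/M,M]$. For $t\ge1$, (12) gives $g_N(t)\lesssim1/t$. Since $\log(1+g)-g/(1+g)\le g^2/2$, the terms with $t_j>M$ contribute $O(\Lambda(M^{-1}+M^{-\nu_0}))$.

For $t_j<1/M$, we use $g_1\lesssim\Lambda^{K_0}$ and $g_j\lesssim t_j^{-K_0}$ for $j\ge2$. The logarithms then contribute $O(\log N+\Lambda M^{-1}\log M)$. By (14), the terms of $\mathcal K$ contribute $O(N(\kappa^2/\Lambda)^p+\Lambda M^{\nu_0-p})$. Divide by $\Lambda$, let $N\to\infty$, and then let $M\to\infty$. ∎

The next lemma is the reason that the posterior is drawn to the integers.

**Lemma 2.** *If $\nu_0\in(0,1)\cup(1,2)$, there are $b_1,b_2>0$ with*

$$\Psi(b_1t^{-k_0-1}+b_2t^{-k_0})<\Psi_{\mathrm{int}}:=\inf\{\Psi(bt^{-k}):b>0,\ k\in\{1,2\}\}.$$

*Proof.* A change of variables gives $\Psi(bt^{-k})=C_1b^{1/k}+C_2b^{-\nu_0/k}$, where $0<C_1<\infty$, and $C_2>0$ is finite exactly when $k>\nu_0$. So the infimum is attained at some $g=bt^{-k}$. Either $k=k_0$, or $k=2$ and $k_0=1$.

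Let $k=k_0$, and add $\varepsilon t^{-k-1}$ to $g$. Write the integrand of (19) as $\log(1+g)+(1+g_0)/(1+g)-1$. The first term increases the integral by at most

$$\int_0^1\log\Bigl(1+\frac\varepsilon{bt}\Bigr)dt+\varepsilon\int_1^\infty t^{-k-1}dt=O\bigl(\varepsilon\log(1/\varepsilon)\bigr).$$

The second term decreases everywhere. On $(0,\varepsilon)$ it decreases by at least a constant times $t^{k-\alpha_0}=t^{-a_0}$, which has integral of order $\varepsilon^{1-a_0}$. As $a_0>0$, the net change is negative for small $\varepsilon$.

Let $k=2$ and $k_0=1$. Optimality of $b$ means that $q=g(g-g_0)/(1+g)^2$ has integral zero. Since $\alpha_0<2$, the function $q$ changes sign once, from positive to negative, at some $t_*$. By dominated convergence, the right derivative of $\Psi(g+\varepsilon t^{-1})$ at $\varepsilon=0$ is

$$\frac1{4\pi b}\int_0^\infty tq(t)\,dt=\frac1{4\pi b}\int_0^\infty(t-t_*)q(t)\,dt<0 .\qquad∎$$

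The sets $\Theta_N'$ in Proposition 2 will be small boxes. Take a parameter point with $|\log\sigma|+|\log\kappa|=O(\log N)$, with $\sigma+\kappa=o(\Lambda)$, and with $\nu$ bounded away from zero. Its *box* consists of the points whose coordinates $\log\sigma$, $\log\rho$ and, if it is free, $\nu$ lie at most $N^{-2}$ below those of the given point. By Assumption 3, the box has prior mass $e^{-o(\Lambda)}$. Within it, $\tau$ and $\kappa$ vary by factors $1+o(1)$.

*Proof of Theorem 1.*

**Step 1: the possible limits.** Consider a sequence of parameters in the rational model with $\mathcal R=O(\Lambda)$. Put

$$x_N=\frac{\kappa^2}{\kappa^2+\Lambda},\qquad E=E_m(a),\qquad\vartheta_N=\frac{x_N^a}{x_N^a+E}.$$

By (8), $g_N(1)/g_N(0)\gtrsim x_N^\alpha$. Lemma 1(i) therefore gives

$$x_N^\alpha\lesssim\Lambda^{-\nu_0}. \tag{20}$$

In particular, $\kappa^2/\Lambda\to0$. Pass to a subsequence along which $k$ is constant, $a\to a_\infty$, $\vartheta_N\to\vartheta$ and $g_N\to g$. By (8), for all $t>0$,

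$$\frac13\le\frac{g(t)/g(1)}{\vartheta t^{-k-a_\infty}+(1-\vartheta)t^{-k}}\le3 .$$

We draw two conclusions.

- **(A)** If $g=g_0$, then $\vartheta=1$ and $\nu\to\nu_0$. Indeed, if $\vartheta<1$, letting $t\to\infty$ gives $\alpha_0=k$, which is excluded. So $\vartheta=1$, and then $k+a_\infty=\alpha_0$.
- **(B)** If $\vartheta=0$, then $g(t)=g(1)t^{-k}$ exactly, because $E\le r_{m,a}(x)\le E+x^a$.

**Step 2: part (a).** Let $\Theta_N'$ be the box of the point

$$\nu=\nu_0,\qquad\tau=\tau_0,\qquad\kappa^2=\Lambda^{1-\nu_0/\alpha_0-\varepsilon},$$

where $0<\varepsilon<1/\alpha_0$. In this box, $x_N^a\asymp N^{-a_0(\nu_0/\alpha_0+\varepsilon)/\alpha_0}$. Stahl's theorem and the Lipschitz bound give $E\lesssim e^{-2\pi\sqrt{a_0m}}+N^{-2}$.

The condition $\underline\gamma>\gamma_1$ is the same as $2\pi\sqrt{a_0\underline\gamma}>a_0\nu_0/\alpha_0^2$. For small $\varepsilon$ we thus have $E=o(x_N^a)$, and so $g_N\to g_0$. Lemma 1(ii), with $p=\alpha_0$, gives $\limsup\sup_{\Theta_N'}\mathcal R/\Lambda\le\Psi(g_0)$.

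Now let $\Theta_N''=\{|\nu-\nu_0|>\varepsilon'\}$. If $\liminf\inf_{\Theta_N''}\mathcal R/\Lambda\le\Psi(g_0)$, then Lemma 1(i) gives a subsequence of points in $\Theta_N''$ with limit $g=g_0$. This contradicts (A), so Proposition 2 proves (a).

**Step 3: part (c).** Consider a subsequence with limit $g=g_0$. By (A), $\nu\to\nu_0$ and eventually $x_N^a\ge E$. Then (9) gives

$$\kappa^2\ge\Lambda x_N\ge\Lambda E^{1/a}\ge N^{(1-\sqrt{\overline\gamma/\gamma_2})/\alpha_0-o(1)}.$$

Moreover, $g_N(1)\asymp1$ gives $\tau^{-2}\asymp\Lambda^{\nu-\nu_0}=N^{o(1)}$. By (2), $N^\zeta\rho\to0$ and $\sigma\to0$ along the subsequence. The argument of Step 2 therefore applies to $\Theta_N''=\{N^\zeta\rho>\varepsilon'\}\cup\{\sigma>\varepsilon'\}$.

**Step 4: part (b).** Take $b_1,b_2$ from Lemma 2. Since $2\pi\sqrt{\overline\gamma}<2\pi\sqrt{\gamma_1}<1/\alpha_0$, the bound (9) shows that

$$\Lambda\,E_m\bigl(1-(\log N)^{-2}\bigr)\to\infty .$$

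The function $E_m$ is continuous and $E_m(1)=0$. Hence there is $a_N\in(1-(\log N)^{-2},1)$ with $E_m(a_N)=b_2/(b_1\Lambda)$. Let $\Theta_N'$ be the box of the point

$$\alpha=k_0+a_N,\qquad\kappa=1,\qquad N\tau^{-2}=b_1\Lambda^{k_0+1}.$$

Here $\sigma^2\asymp\Lambda^{1-a_0}$, so the box has the required prior mass.

In the box, $E\sim b_2/(b_1\Lambda)$, and $x^a=(1+o(1))x$ uniformly for $N^{-1}\le x\le1$. By (8), $r_{m,a}(x)=(1+o(1))(x+E)$ on that interval. Thus $g_N(t)\to b_1t^{-k_0-1}+b_2t^{-k_0}$. Lemma 1(ii), with $p=k_0+1$, gives

$$\limsup\sup_{\Theta_N'}\mathcal R/\Lambda<\Psi_{\mathrm{int}}.$$

Finally, consider a sequence with $\nu\in I$ and $\mathcal R=O(\Lambda)$. On $I$, the fractional part $a$ is bounded away from $0$ and $1$. By (20) and (9),

$$x_N^a\lesssim N^{-a\nu_0/(\alpha\alpha_0)}=N^{-2\pi\sqrt{a\gamma(\nu)}},\qquad E\ge N^{-2\pi\sqrt{a\overline\gamma}-o(1)}.$$

Since $\inf_I\gamma(\nu)>\overline\gamma$, we get $\vartheta_N\to0$. By (B) and Lemma 1(i), $\liminf\inf_{\nu\in I}\mathcal R/\Lambda\ge\Psi_{\mathrm{int}}$. Proposition 2 gives $\Pi(\nu\in I\mid\boldsymbol y)\to0$.

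If $\overline\gamma=0$, we may take $I=\{\nu\in(0,\bar\nu):\operatorname{dist}(\nu,\mathbb Z)\ge\varepsilon\}$ for any $\varepsilon>0$. ∎

## Appendix E. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.*

**Step 1: localization.** Put $b=N\tau^{-2}\Lambda^{-\alpha}=\tau_0^2\tau^{-2}\Lambda^{\nu_0-\nu}$, so that $g_N(t)=b(\kappa^2/\Lambda+t)^{-\alpha}$. Since $\alpha>\max(1,\nu_0)$, beta integrals give

$$\Psi(bt^{-\alpha})=\frac1{4\alpha}\Bigl(\frac{\nu\,b^{1/\alpha}}{\sin(\pi/\alpha)}+\frac{b^{-\nu_0/\alpha}}{\sin(\pi\nu_0/\alpha)}\Bigr).$$

The unique minimizer is $b_*$.

Let $\Theta_N'$ be the box of the point with $b=b_*$ and $\kappa^{2\nu}=\max(1,\Lambda^{\nu-\nu_0})$. Lemma 1(ii) applies to it with $p=\alpha$. By Lemma 1(i), parameters with $\mathcal R=O(\Lambda)$ satisfy $\kappa^2\lesssim\Lambda^{1-\nu_0/\alpha}$ and have limits of the form $bt^{-\alpha}$. By Proposition 2, there is a sequence $\varepsilon_N\to0$ such that the posterior concentrates on

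$$\Theta_N=\bigl\{|b-b_*|\le\varepsilon_N,\quad\kappa^2\le K\Lambda^{1-\nu_0/\alpha},\quad|\eta-1|\le\delta\bigr\}.$$

All estimates below are uniform on this product set. On it, (14), (16) and $\alpha>1$ give

$$\mathcal K+\mathcal N+\sum_j\frac{g_jW_j^2}{1+g_j}\lesssim\Lambda,\qquad(\kappa^2+\mu_j)(1+g_j)\gtrsim\Lambda. \tag{21}$$

**Step 2: the posterior mean.** The minimizer $X$ in (17) solves $(\boldsymbol\Gamma+\eta\boldsymbol G^{-1})X=\boldsymbol\Gamma U+W$. Let $X_j^\circ=g_j(U_j+W_j)/(1+g_j)$ and $|z|_G^2=\sum_j(1+1/g_j)z_j^2$. Then

$$(\boldsymbol\Gamma+\eta\boldsymbol G^{-1})(X-X^\circ)=(\boldsymbol\Gamma-\boldsymbol I)(U-X^\circ)+(1-\eta)\boldsymbol G^{-1}X^\circ.$$

By (21), both $|U-X^\circ|^2$ and $|\boldsymbol G^{-1/2}X^\circ|^2$ are $O(\Lambda)$. Taking the inner product with $X-X^\circ$ gives

$$|X-X^\circ|_G\lesssim\delta\sqrt\Lambda. \tag{22}$$

Let $\boldsymbol H=\boldsymbol I-(\boldsymbol I+\eta^{-1}\boldsymbol G^{1/2}\boldsymbol\Gamma\boldsymbol G^{1/2})^{-1}$. Since matrix inversion reverses order, $H_{jj}=(1+O(\delta))\,g_j/(1+g_j)$.

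**Step 3: the derivative in $\kappa^2$.** At fixed $\tau$ and $\eta$, differentiation of (17) gives

$$\frac1\alpha\frac{\partial F}{\partial\kappa^2}=S_1-S_2,\qquad S_1=\sum_j\frac{X_j^2}{g_j(\kappa^2+\mu_j)},\qquad S_2=\sum_j\frac{H_{jj}}{\kappa^2+\mu_j}.$$

By (21), the terms of $S_2$ with $t_j>1$ sum to $O(1)$. Replacing $g_j/(1+g_j)$ by $1$ in the other terms also costs $O(1)$. Since $\log(\Lambda/(1+\kappa^2))\gtrsim\log N$ on $\Theta_N$, Proposition 1 yields

$$S_2=(1+o(1))\Bigl(\frac1{4\pi}\log\frac\Lambda{1+\kappa^2}+\frac1{\kappa^2}\Bigr). \tag{23}$$

The quantity $\sqrt{S_1}$ is a norm of $X$, and by (21) this norm is at most $K\Lambda^{-1/2}|\cdot|_G$. Let $\tilde U_j=U_j$ for $t_j\le1$ and $\tilde U_j=0$ otherwise. Because $g_j\gtrsim1$ for $t_j\le1$, (14) and (21) give

$$|X^\circ-\tilde U|_G^2\lesssim\sum_j\frac{g_jW_j^2}{1+g_j}+\sum_{t_j\le1}\frac{U_j^2}{g_j(1+g_j)}+\sum_{t_j>1}U_j^2\lesssim\Lambda .$$

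Together with (22), this shows that

$$\sqrt{S_1}=\Bigl(\tau^2\sum_{\mu_j\le\Lambda}(\kappa^2+\mu_j)^\nu u_j^2\Bigr)^{1/2}+O(1). \tag{24}$$

**Step 4: part (b).** Let $\nu>\nu_0$. For each $\varepsilon>0$, we have $\kappa^{2\nu}\le(\kappa^2+\mu)^\nu\le(1+\varepsilon)\kappa^{2\nu}+K_\varepsilon\mu^\nu$. By (14), $\tau^2\sum_{\mu_j\le\Lambda}\mu_j^\nu u_j^2=O(1)$. Also $\sum_{\mu_j\le\Lambda}u_j^2\to\|u_0\|^2$. Thus (2), (23) and (24) give

$$\frac{4\pi}\alpha\frac{\partial F}{\partial\kappa^2}=(1+o(1))\frac{\|u_0\|^2}{\nu\sigma^2}-(1+o(1))\Bigl(\log\frac\Lambda{1+\kappa^2}+\frac{4\pi}{\kappa^2}\Bigr). \tag{25}$$

Fix $\tau$ and $\eta$, and let $\kappa_*$ be the value of $\kappa$ at which $\sigma^2=\|u_0\|^2/(\nu_0\log\Lambda)$. Then $\kappa_*^2=\Lambda^{1-\nu_0/\nu+o(1)}$, which is of smaller order than the upper limit in $\Theta_N$.

The first main term in (25) equals $(\kappa/\kappa_*)^{2\nu}(\nu_0/\nu)\log\Lambda$. The second decreases in $\kappa$ and is asymptotic to $(\nu_0/\nu)\log\Lambda$ when $\kappa\asymp\kappa_*$. Hence, for fixed small $\varepsilon$ and large $N$,

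$$\frac{\partial F}{\partial\kappa^2}\ge1\ \text{ if }\kappa\ge(1+\varepsilon)\kappa_*,\qquad\frac{\partial F}{\partial\kappa^2}\le-1\ \text{ if }\kappa\le(1-\varepsilon)\kappa_*.$$

On either side of $\kappa_*$, the values of $F$ for $|\kappa/\kappa_*-1|\ge3\varepsilon$ therefore exceed those for $\varepsilon\le|\kappa/\kappa_*-1|\le2\varepsilon$ by at least $\kappa_*^2/K_\varepsilon$.

The map from $(\log\sigma,\log\rho)$ to $(\log\tau,\log\kappa)$ preserves area. By Assumption 3, the integral of the prior density over $\log\kappa$ is bounded uniformly in $\tau$. Its integral over either comparison interval is at least $\exp(-K_\varepsilon(\kappa_*+\log^2N))$.

Given $(\tau,\eta)$ and within $\Theta_N$, the posterior probability of $|\kappa/\kappa_*-1|\ge3\varepsilon$ is thus at most

$$\exp\bigl(-\kappa_*^2/K_\varepsilon+K_\varepsilon(\kappa_*+\log^2N)\bigr),$$

which tends to zero uniformly. Hence $\nu_0\sigma^2\log\Lambda\xrightarrow{\Pi}\|u_0\|^2$. The first claim follows from $\log\Lambda\sim\log N/\alpha_0$. The second follows from $b\xrightarrow{\Pi}b_*$ and $\rho=\sqrt{8\nu}\,(4\pi\nu\tau^2\sigma^2)^{1/(2\nu)}$.

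**Step 5: part (a).** Let $\nu<\nu_0$, so that $\tau^2\asymp\Lambda^{\nu_0-\nu}\to\infty$. For $\kappa\ge\varepsilon$, (24) gives $S_1\ge\Lambda^{\nu_0-\nu}/K_\varepsilon$, and (23) gives $S_2\le K_\varepsilon\log N$.

The values of $F$ for $\kappa\ge3\varepsilon$ thus exceed those for $\kappa\in[\varepsilon,2\varepsilon]$ by at least $\Lambda^{\nu_0-\nu}/K_\varepsilon$. On the latter interval, the prior density is at least $\exp(-K_\varepsilon\log^2N)$. The comparison of Step 4 gives $\kappa\xrightarrow{\Pi}0$.

**Step 6: part (c).** At fixed $\tau$ and $\kappa$, differentiation of (17) gives

$$\eta^2\frac{\partial F}{\partial\eta}=N(\eta-\hat\eta)-\eta\operatorname{tr}\boldsymbol H-(U-X)^\top\boldsymbol\Gamma(U-X)-2W^\top(U-X).$$

By (21) and (22), replacing $X$ by $X^\circ$ and $\boldsymbol\Gamma$ by $\boldsymbol I$ costs $O(\delta\Lambda)$. Moreover,

$$|U-X^\circ|^2+2W^\top(U-X^\circ)=\sum_j\Bigl\{\frac{(U_j+W_j)^2}{(1+g_j)^2}-W_j^2\Bigr\}.$$

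Applying (16), and then (13) with the tails controlled by (14) and (21), we obtain

$$\eta^2\frac{\partial F}{\partial\eta}=N(\eta-\hat\eta)-\sum_j\frac{U_j^2-g_j}{(1+g_j)^2}+O(\delta\Lambda)=N(\eta-\hat\eta)-(d_*+o(1))\Lambda,$$

where

$$d_*=\frac1{4\pi}\int_0^\infty\frac{g_0-g}{(1+g)^2}\,dt,\qquad g(t)=b_*t^{-\alpha}.$$

By optimality of $b_*$, the function $g(g_0-g)/(1+g)^2$ has integral zero. It changes sign once, from negative to positive, and $1/g$ is increasing. Hence $d_*>0$.

Since $\nu_0<1$, the ratio $\Lambda^2/N$ grows as a power of $N$, and (15) gives $\hat\eta-1=o(\Lambda/N)$. Write $\eta=1+z\Lambda/N$. On either side of $d_*$, the values of $F$ for $|z-d_*|\ge3\varepsilon$ exceed those for $\varepsilon\le|z-d_*|\le2\varepsilon$ by at least $\varepsilon^2\Lambda^2/(KN)$. Each comparison interval has prior mass at least $\varepsilon\Lambda/(KN)$. Thus $z\xrightarrow{\Pi}d_*$. ∎

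*Proof of Corollary 1.* By Theorem 2(b), we may restrict to parameters in $\Theta_N$ with $\sigma\to0$, $\kappa\to\infty$, and $\kappa D_N$ at least a positive power of $N$. The conditional variance is at most the prior variance, whose integral over $\mathcal D$ is $\sum_jf_\theta(\mu_j)\lesssim\sigma^2\to0$.

For the conditional mean, we use the argument of Demko et al. (1984). Let $\boldsymbol C$ be the mass matrix and $\boldsymbol L$ the Galerkin matrix of $\kappa^2-\Delta$ in the nodal basis. The nodal values have covariance $\tau^{-2}(\boldsymbol L^{-1}\boldsymbol C)^\nu\boldsymbol L^{-1}$. Both $\boldsymbol C$ and $\boldsymbol L$ couple only nodes within distance $h$.

Since $\kappa h\to0$, the spectrum of $\boldsymbol L$ lies in $[\kappa^2h^2/K,K]$. Chebyshev approximation gives a polynomial $p$ of degree $\ell$ with

$$\|\boldsymbol L^{-1}-p(\boldsymbol L)\|\le N^Ke^{-\ell\kappa h/K}.$$

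Take $\ell=\lfloor D_N/(4\alpha h)\rfloor$. For large $N$, the matrix $(p(\boldsymbol L)\boldsymbol C)^\nu p(\boldsymbol L)$ couples only nodes within distance $D_N/2$. The covariance of $u_h$ at two points farther apart than $D_N$ is therefore at most $N^Ke^{-\kappa D_N/K}$ in absolute value.

The covariance matrix of the retained observations is at least $\eta\boldsymbol I$, and $|\boldsymbol y|^2=O(N)$. Hence the conditional mean tends to zero uniformly in $\boldsymbol s$. Chebyshev's inequality gives the first claim.

It follows that the equal-tailed intervals lie in $[-\varepsilon,\varepsilon]$ outside a set whose area tends to zero in probability. If $u_0\ne0$ almost everywhere, the area of $\{|u_0|\le\varepsilon\}$ tends to zero with $\varepsilon$. This gives the second claim. ∎
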